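\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{dsfont}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\ff}{{\mathbb F}}
\newcommand{\bG}{{\mathbb G}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\E}{{\mathcal E}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\bQ}{{\mathbb Q}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\n}{{\mathsf n}}
\newcommand{\m}{{\mathsf m}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal martingale measure under successive changes of regime of interest rate: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
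\maketitle

\begin{abstract}
In this paper, we consider the utility of consumption and terminal wealth in a Brownian market with bounded coefficients, where the interest rate changes regime at successive random times and immersion holds. For power utility and one change, Iftimie, Jeanblanc, Lim and Nguyen showed that an equivalent martingale measure solves the dual problem. We determine how far this extends to utilities whose relative risk aversion $a$ is bounded, bounded away from zero for large wealth, and non-decreasing near zero. Let $T$ be the horizon, $\Theta$ a bound on the risk premium, and $\Lambda_n$ a non-increasing bound on the intensity of the $n$-th change. An optimal martingale measure exists for all such utilities and models if and only if some $\Lambda_n$ vanishes. For a given utility, when $\log(n^2/\Lambda_n)$ is regularly varying, we give an explicit necessary and sufficient condition for existence in all models. For constant $\Lambda_n$ it reads $\limsup_{z\downarrow0}a(z)\log\log(1/z)\ge\Theta^2T/4$. For $\Lambda_n=\Lambda e^{-dn}$ and $a(z)^3\log(1/z)\to\ell\in(0,\infty)$, it reads $\ell\ge\Theta^4T^2/(12d)$.
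\end{abstract}

\section{Introduction}

The dual approach to utility maximization replaces the search for a strategy by a minimization over equivalent martingale measures. In an incomplete market, the minimum need not be attained. This difficulty goes back to He and Pearson \cite{HP} and Karatzas \emph{et al.} \cite{KLSX}, and Kramkov and Schachermayer \cite{KS} give an example with a continuous price and logarithmic utility. Hugonnier \emph{et al.} \cite{HKS} show, for terminal wealth, that attainment is equivalent to the uniqueness of the marginal utility-based prices of all bounded claims.

The work closest to ours is that of Kramkov and Weston \cite{KW}. For terminal wealth, they prove attainment under a Muckenhoupt condition on the market, provided that the relative risk aversion is bounded above and away from zero. A bounded risk premium satisfies their condition \cite[Example 5.2]{KW}. The counterexamples with continuous prices in \cite{KS} and \cite{KW} have unbounded risk premia.

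Incompleteness caused by the interest rate is studied by B\"auerle and Rieder \cite{BR} for a Markov chain, and by Iftimie, Jeanblanc, Lim and Nguyen \cite{IJLN} for a change of regime with a bounded stochastic intensity. The latter authors construct the optimal martingale measure for power utility by means of a BSDE. They close by observing that their method carries over to several ordered changes.

Here, we ask how many changes can be allowed, and how quickly they may follow one another, once the utility is no longer a power. All coefficients remain bounded. We bound the risk premium by $\Theta$ and the intensity of the $n$-th change by $\Lambda_n$, where $\Lambda_1\ge\Lambda_2\ge\cdots$. The relative risk aversion $a$ is bounded and stays away from zero for large wealth, but it may decrease to zero as wealth vanishes.

If the number of changes is bounded, an optimal martingale measure always exists. If all the $\Lambda_n$ are positive, however small, it can fail to exist for a utility which differs from a power only near zero. Our main result is the exact trade-off between the two sets of data. With $K=\Theta^2T$, put
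$$
\n(z)=\frac2K\int_z^1a(w)^2\,\frac{dw}{w}\;,\qquad g(n)=\log\frac{n^2}{\Lambda_n}\;.
$$
If $g$ is regularly varying, an optimal martingale measure exists in every model if and only if
$$
\limsup_{z\downarrow0}\;2a(z)\,g\big(\lceil \n(z)\rceil\big)\ge K\;.
$$
In particular, a bounded risk premium and a bounded intensity do not guarantee attainment. In the other direction, the lower bound on risk aversion required in \cite{KW} can be relaxed in this market, by an amount which depends on the intensities. We are not aware of an earlier criterion which relates attainment to the frequency of the changes of regime.

The formula has the following meaning. At wealth $z$, the marginal value of wealth exceeds $U'(z)$ by at most a factor of order $e^{K/(2a(z))}$. It therefore takes at least about $\n(z)$ changes to raise it to the level $U'(z)$. For the dual optimizer to lose mass, it must stay above the marginal utility by a factor of about $n$ before the $n$-th change, and then jump by a factor of about $n/\Lambda_n$. The criterion compares the product $n^2/\Lambda_n$ with $e^{K/(2a(z))}$.

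Sections \ref{setup} and \ref{model} present the assumptions. In Section \ref{dual}, we state the results and study the dual optimizer. Section \ref{existence} proves that the criterion is sufficient, and Section \ref{example} constructs the markets which show that it is necessary.

\section{Set up}\label{setup}

We fix a horizon $T>0$, a constant $\Theta>0$ and a sequence $\Lambda_1\ge\Lambda_2\ge\cdots\ge0$, and we write $K:=\Theta^2T$. A probability space $(\Omega,\G,\bP)$ carries a one dimensional Brownian motion $B$, with augmented filtration $\ff$, and random times $0=\tau_0\le\tau_1\le\tau_2\le\cdots\le\infty$, which increase strictly as long as they are finite. We call $\tau_n$ the change of regime of \emph{rank} $n$. Let $N_t:=\sum_{n\ge1}\ind_{\tau_n\le t}$, and let $\bG=(\G_t)_{t\in[0,T]}$ be the usual augmentation of the filtration generated by $B$ and $N$. We assume the following.

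\begin{itemize}
\item[{\bf (H1)}] $B$ is a $\bG$-Brownian motion, i.e., $\ff$ is immersed in $\bG$.
\item[{\bf (H2)}] $M:=N-\int_0^\cdot\lambda_sds$ is a $\bG$-martingale, where $\lambda$ is $\bG$-predictable and
$$0\le\lambda_t\le\Lambda_n\quad\text{for }\tau_{n-1}<t\le\tau_n\;.$$
\end{itemize}

Thus $\bE[N_T]\le\Lambda_1T$, and $N_T<n$ a.s.\ if $\Lambda_n=0$. We recall that every $\bG$-local martingale is the sum of a constant, an integral with respect to $B$ and an integral with respect to $M$. This is Kusuoka's theorem \cite{Ku} for finitely many times, applied up to each $\tau_n$.

\section{Model}\label{model}

The savings account and the stock follow
$$
dS^0_t=r_tS^0_tdt\;,\qquad dS_t=S_t(\nu_tdt+\sigma_tdB_t)\;.
$$
\begin{itemize}
\item[{\bf (H3)}] $r$ is non-negative, bounded and $\bG$-predictable.
\item[{\bf (H4)}] $\nu$, $\sigma>0$ and $1/\sigma$ are bounded and $\ff$-predictable, and the risk premium $\theta:=(\nu-r)/\sigma$ satisfies $|\theta|\le\Theta$.
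\end{itemize}
As in \cite{IJLN}, the rate within a regime may depend on the path of $B$ and on the earlier changes. By a \emph{model} we mean any market satisfying {\bf (H1)}--{\bf (H4)}. The framework of \cite{IJLN} corresponds to $\Lambda_2=0$. We put $R_t:=\exp(-\int_0^tr_sds)$ and $L^0:=\E(-\int_0^\cdot\theta_sdB_s)$, where $\E$ is the stochastic exponential.

The investor has initial wealth $x>0$, holds the fraction $\pi$ of wealth in the stock and consumes at rate $c$, so that
$$
dX_t=X_t\big[r_tdt+\pi_t\sigma_t(dB_t+\theta_tdt)\big]-c_tdt\;,\qquad X_0=x\;.
$$

\begin{Definition}
$\A(x)$ is the set of $\bG$-predictable pairs $(\pi,c)$ such that $c\ge0$, $\int_0^T(\pi_t^2+c_t)dt<\infty$ a.s.\ and $X>0$.
\end{Definition}

This is the usual class for general utilities. In \cite{IJLN}, $\int_0^T\pi_t^2dt$ is also required to have a finite mean. To treat consumption and terminal wealth together, we set $c_T:=X_T$ and $\mu(dt):=dt+\delta_T(dt)$ on $[0,T]$. The primal problem is
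$$
V(x):=\sup_{(\pi,c)\in\A(x)}\bE\int U(c)\,d\mu\;.
$$
\begin{itemize}
\item[{\bf (H5)}] $U\in C^2(0,\infty)$, $U'>0$, $U''<0$ and $U'(0+)=\infty$. The function $a(z):=-zU''(z)/U'(z)$ is bounded, is bounded away from zero on $[1,\infty)$, and is non-decreasing near $0$.
\end{itemize}
Power and logarithmic utilities satisfy {\bf (H5)}. We write $I:=(U')^{-1}$ and $\widetilde U(y):=\sup_{z>0}(U(z)-zy)$. Both functions are bounded above by $C(1+y^{-C})$ for some $C$. In the sequel, $C$ is a finite constant which may change from line to line.

\section{Dual approach}\label{dual}

\subsection{Dual optimization problem and main results}

Let $\M(\bP)$ be the set of probabilities $\bQ\sim\bP$ on $\G_T$ under which $RS$ is a local martingale, and let $L^\bQ$ denote the density process. The process $L^0$ is such a density, and $\bE\int\widetilde U(yRL^0)d\mu<\infty$ for all $y>0$. Moreover $V>-\infty$. Under these conditions, Theorems 2.3 and 2.4 of Mostovyi \cite{Mo} give the following facts. First,
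\begin{equation}\label{duality}
V(x)=\inf_{y>0,\;\bQ\in\M(\bP)}\Big(\bE\int\widetilde U(yRL^\bQ)\,d\mu+xy\Big)\;.
\end{equation}
Second, there is a unique optimal consumption $c^*$, it is positive, and there is $\eta>0$ such that
\begin{equation}\label{foc}
\bE\int U'(c^*)\,c\,d\mu\le\eta x=\bE\int U'(c^*)\,c^*d\mu\;,\qquad(\pi,c)\in\A(x)\;.
\end{equation}
In \cite{Mo} wealth is only required to be non-negative. However, the optimal wealth $X^*$ is positive, because $L^0RX^*$ is a supermartingale and $X^*_T=c^*_T>0$.

\begin{Definition}
An \emph{optimal martingale measure} is a measure $\bQ\in\M(\bP)$ which, together with some $y>0$, attains the infimum in \eqref{duality}.
\end{Definition}

Our first result says that a bounded number of changes is the exact limit for a statement valid for every utility.

\begin{Theorem}\label{th1}
Let $x>0$.
\begin{enumerate}[(i)]
\item If $\Lambda_n=0$ for some $n$, an optimal martingale measure exists in every model, for every $U$ satisfying {\bf (H5)}.
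\item Assume that $\Lambda_n>0$ for all $n$, and let $p\in(0,1)$ and $z_0>0$. There are a utility satisfying {\bf (H5)}, with $U(z)=z^p/p$ for $z\ge z_0$, and a model in which no optimal martingale measure exists.
\end{enumerate}
\end{Theorem}

Assume now that all the $\Lambda_n$ are positive. For $t>0$ and $0<z<1$, we define
$$
g(t):=\log\frac{\lceil t\rceil^2}{\Lambda_{\lceil t\rceil}}\;,\qquad
\n(z):=\frac2K\int_z^1a(w)^2\frac{dw}{w}\;,\qquad
\kappa:=\limsup_{z\downarrow0}\,2a(z)\,g(\n(z))\;.
$$
The function $g$ is non-decreasing. It is \emph{regularly varying} if there is $b\ge0$ such that $g(\vartheta t)/g(t)\to\vartheta^b$ as $t\to\infty$, for every $\vartheta>0$.

\begin{Theorem}\label{th2}
Let $x>0$, let $U$ satisfy {\bf (H5)}, and let $\Lambda_n>0$ for all $n$.
\begin{enumerate}[(i)]
\item If $\kappa\ge K$, an optimal martingale measure exists in every model.
\item If $\kappa<K$ and $g$ is regularly varying, there is a model in which no optimal martingale measure exists.
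\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
Let $x>0$ and $\Lambda>0$, and let $U$ satisfy {\bf (H5)}.
\begin{enumerate}[(i)]
\item Let $\Lambda_n=\Lambda n^{-d}$ with $d\ge0$. An optimal martingale measure exists in every model if and only if
$$\limsup_{z\downarrow0}\,a(z)\log\log\frac1z\ge\frac{\Theta^2T}{4+2d}\;.$$
\item Let $\Lambda_n=\Lambda e^{-dn}$ with $d>0$, and assume that $a(z)^3\log(1/z)\to\ell\in(0,\infty)$ as $z\downarrow0$. An optimal martingale measure exists in every model if and only if
$$\ell\ge\frac{\Theta^4T^2}{12\,d}\;.$$
\end{enumerate}
\end{Corollary}

\begin{Remark}
In all our counterexamples, $\nu=0$ and $\sigma>0$ is an arbitrary constant. The rate takes only the values $0$ and $\sigma\Theta$, which may thus be as close as we wish, and it jumps at every change of regime. It also switches at predictable times, as {\bf (H3)} permits. The rate and the intensity are path dependent, and are built from $U$ and $x$.
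\end{Remark}

\subsection{Characterization of the dual optimizer}

The next lemma is standard for terminal wealth, see \cite{LZ} and \cite[Proposition 4.2]{KW}. We include a proof which covers consumption.

\begin{Lemma}\label{lemZ}
There is a positive local martingale $Z$ with $Z_0=\eta$ and
\begin{equation}\label{dZ}
dZ_t=Z_{t-}(-\theta_tdB_t+\gamma_tdM_t)\;,\qquad\gamma>-1\;,
\end{equation}
such that $RZ=U'(c^*)$, $\mu\otimes\bP$-a.e., and
\begin{equation}\label{XZ}
R_tX^*_tZ_t=\bE\Big[\int_{[t,T]}U'(c^*)c^*d\mu\,\Big|\,\G_t\Big]\;.
\end{equation}
An optimal martingale measure exists if and only if $Z$ is a martingale.
\end{Lemma}

\begin{proof}
Put $Y:=U'(c^*)$ and define a positive c\`adl\`ag process $Z$ by \eqref{XZ}. Then $Z_0=\eta$ and $R_TZ_T=Y_T$. We call \emph{portfolio} a process $\Pi=\E(\int_0^\cdot\pi\sigma(dB+\theta dt))$. We have $RX^*=x\Pi^*D$, where $\Pi^*$ is a portfolio and $D:=\exp(-\int_0^\cdot c^*/X^*dt)$.

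{\bf Step 1.} \textit{$\Pi Z$ is a supermartingale for every portfolio $\Pi$.} Let $s<t$ and $A\in\G_s$. On $A$, modify the optimal strategy by following $\Pi$ without consuming between $s$ and $t$, and then resuming the optimal proportions. By \eqref{foc} and \eqref{XZ},
$$\bE[\ind_AR_sX^*_s(\Pi_t/\Pi_s)Z_t]\le\bE[\ind_AR_sX^*_sZ_s]\;,$$
which proves the claim.

{\bf Step 2.} \textit{$Y=RZ$.} Let $\phi\ge0$ be bounded and predictable, and put $\Phi:=\int_0^\cdot\phi\,dt$. Raising the ratio of consumption to wealth by $\eps\phi$ multiplies the wealth by $e^{-\eps\Phi}$. Hence \eqref{foc} gives
$$
\bE\int_0^TYX^*\phi\,e^{-\eps\Phi}dt\le\bE\int Yc^*\frac{1-e^{-\eps\Phi}}{\eps}d\mu\le\bE\int Yc^*\Phi\,d\mu=\bE\int_0^TRZX^*\phi\,dt\;.
$$
Letting $\eps\downarrow0$, we get $Y\le RZ$ a.e. By \eqref{XZ}, $J:=RX^*Z+\int_0^\cdot Yc^*dt$ is a martingale, and
$$xD\,d(\Pi^*Z)=dJ+(RZ-Y)c^*dt\;.$$
Since $\Pi^*Z$ is a supermartingale, the last term vanishes. Thus $Y=RZ$ a.e.\ and $\Pi^*Z$ is a local martingale.

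{\bf Step 3.} \textit{Conclusion.} Let $\Pi$ be a portfolio and $j\ge2$. Until $\Pi/\Pi^*$ reaches $j$, the process $2j\Pi^*-\Pi$ is a positive multiple of a portfolio. By Steps 1 and 2, $-\Pi Z$ is therefore a local supermartingale, so $\Pi Z$ is a local martingale. In particular $Z$ and $RSZ$ are local martingales, and the representation theorem yields \eqref{dZ}.

If $Z$ is a martingale, the pair $(\eta,Z/\eta)$ attains \eqref{duality}, by \eqref{foc}. Conversely, if $(y,L^\bQ)$ attains it, the inequality $U(c^*)\le\widetilde U(yRL^\bQ)+yRL^\bQ c^*$ is an equality a.e., because $\bE\int RL^\bQ c^*d\mu\le x$. Then $yRL^\bQ=U'(c^*)$ a.e., and $Z=yL^\bQ$ by right-continuity.
\end{proof}

Between two changes, $Z/L^0$ has logarithmic derivative $-\gamma\lambda\le\Lambda_1$. Therefore
\begin{equation}\label{between}
Z_t/L^0_t\le e^{\Lambda_1T}Z_s/L^0_s\qquad\text{if }s\le t\text{ and }N_s=N_t\;.
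\end{equation}

\subsection{Comparison with the marginal utility of wealth}

We introduce the continuous non-decreasing function
$$
G(v):=\max\Big(1,\;\sup_{z\ge I(e^v)}\frac1{2a(z)}\Big)\;,\qquad v\in\mathbb R\;,
$$
and the continuous processes
$$
F_t:=U'\Big(\frac{X^*_t}{2+2T}\Big)\;,\qquad\bar F_t:=\max\Big(1,\sup_{s\le t}F_s\Big)\;.
$$
The two estimates below follow the ideas of \cite[Theorem 3.4 and Lemma 3.6]{KW}. We need in addition the exact dependence of the exponent on the risk aversion and on the remaining time.

\begin{Lemma}\label{lemF}
We have $\bE[\bar F_T]<\infty$ and, a.s.\ for all $t\in[0,T]$,
\begin{equation}\label{cap}
Z_t\le C\,\bar F_t\exp\big(\Theta^2(T-t)\,G(\log\bar F_t)\big)\;.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\rho\le T$ be a stopping time, $\alpha\in(0,\frac12]$ and $q:=(1-\alpha)/\alpha$. For $t\ge\rho$, put $\xi_t:=R_tL^0_t/(R_\rho L^0_\rho)$. We have $\bE[\int_{[\rho,T]}\xi c^*d\mu\,|\,\G_\rho]\le X^*_\rho$ and
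$$\bE[\xi_t^{-q}\,|\,\G_\rho]\le\exp\big(q\|r\|_\infty T+\tfrac12q(q+1)\Theta^2(T-\rho)\big)\;.$$
Since $\alpha q\le1$ and $\alpha q(q+1)\le1/\alpha$, H\"older's inequality gives
\begin{equation}\label{holder}
\bE\Big[\int_{[\rho,T]}(c^*)^{1-\alpha}d\mu\,\Big|\,\G_\rho\Big]\le C(X^*_\rho)^{1-\alpha}\exp\Big(\frac{\Theta^2(T-\rho)}{2\alpha}\Big)\;,
\end{equation}
with $C$ independent of $\alpha$ and $\rho$.

Taking $\alpha=\frac12$ and using Markov's inequality, we get $\bP(X^*_T\le CX^*_\rho\,|\,\G_\rho)\ge\frac12$. As $a$ is bounded, this implies $\bP(F_\rho\le CU'(X^*_T)\,|\,\G_\rho)\ge\frac12$. We apply it to the first time at which $F\ge y$, and obtain
$$\bP(\bar F_T\ge y)\le2\,\bP\big(CU'(X^*_T)\ge y\big)\;,\qquad y>1\;.$$
The first claim follows, because $\bE[U'(X^*_T)]=\bE[R_TZ_T]\le\eta$.

For the second claim, put $w:=X^*_t/(2+2T)$ and split the integral in \eqref{XZ}. Since $RZ$ is a supermartingale, the set $\{c^*<w\}$ contributes at most $w(1+T)R_tZ_t=\frac12R_tX^*_tZ_t$. On the event $\{2\alpha G(\log F_t)\le1\}\in\G_t$, we have $a\ge\alpha$ on $[w,\infty)$, hence $zU'(z)\le F_tw^\alpha z^{1-\alpha}$ for $z\ge w$. On this event, \eqref{holder} yields
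$$\tfrac12R_tX^*_tZ_t\le CF_tX^*_t\exp\big(\Theta^2(T-t)/(2\alpha)\big)\;.$$
Letting $\alpha$ run over the rationals, we obtain \eqref{cap} for each $t$, and then for all $t$ by right-continuity.
\end{proof}

If $a(0+)>0$, then $G$ is bounded and $\kappa=\infty$. If $a(0+)=0$, then $G(v)\to\infty$, and the monotonicity in {\bf (H5)} shows that, for large $v$,
\begin{equation}\label{GI}
2G(v)=\frac1{a(I(e^v))}=-\frac{d}{dv}\log I(e^v)\;.
\end{equation}
In that case, writing $\n_v:=\n(I(e^v))$, a change of variables gives
\begin{equation}\label{nv}
\n_v=\int_0^v\frac{du}{KG(u)}+O(1)\;,\qquad\kappa=\limsup_{v\to\infty}\frac{g(\n_v)}{G(v)}\;.
\end{equation}

\section{Existence of the optimal martingale measure}\label{existence}

\begin{proof}[Proof of Theorem \ref{th1}(i)]
Under the measure with density $L^0_T$, the process $Z/L^0$ is a positive local martingale. By \eqref{between}, it is dominated by $e^{\Lambda_1T}\sum_{i<n}(Z/L^0)_{\tau_i\wedge T}$, which is integrable under that measure. It is thus a martingale, and $Z$ is a $\bP$-martingale.
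\end{proof}

For an unbounded number of changes, we show that a loss of mass forces a change of high rank after which $Z$ is far above $\bar F$.

\begin{proof}[Proof of Theorem \ref{th2}(i)]
We assume that $Z$ is not a martingale and prove that $\kappa<K$. If $a(0+)$ were positive, Lemma \ref{lemF} would give an integrable majorant of $Z$. So $a(0+)=0$ and \eqref{nv} holds. If $\n_v$ is bounded, then $\kappa=0$. We may therefore assume that $\n_v\to\infty$. The constants below do not depend on $v$.

{\bf Step 1.} \textit{A change of measure.} We have $\bE[Z_T]<\eta\le\liminf_{t\downarrow0}\bE[Z_t]$. Hence there are $t_0\in(0,T)$ and an event $\Omega_0=\{\bar F_{t_0}\le C_0\}$ such that
$$\delta:=\bE[(Z_{t_0}-Z_T)\ind_{\Omega_0}]>0\;.$$
Put $k:=\Theta^2(T-t_0)<K$, and define $\eps>0$ by $K/k=1+3\eps$. For $v>\log C_0$, let
$$\zeta:=\inf\{t\ge t_0:\bar F_t\ge e^v\}\wedge T\;,\qquad\bQ_v(A):=\bE[Z_\zeta\ind_{\Omega_0\cap A}]\;.$$
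By \eqref{cap}, on $\Omega_0$ the process $Z$ is a bounded martingale on $[t_0,\zeta]$. The total mass of $\bQ_v$ is thus $\bE[Z_{t_0}\ind_{\Omega_0}]$. Since $\zeta=T$ when $\bar F_\zeta<e^v$, we get
\begin{equation}\label{reach}
\bQ_v(\bar F_\zeta=e^v)\ge\delta\;.
\end{equation}

{\bf Step 2.} \textit{Two counting estimates.} Let $s>0$. We call an integer $j\ge0$ \emph{$s$-low} if there is $t\in[t_0,\zeta]$ with $\bar F_t\ge e^{j-1}$ and $Z_t<se^{j+1}$. Optional stopping at the infimum of such times gives
$$\bQ_v(j\text{ is $s$-low})\le se^{j+1}\,\bP(\bar F_T\ge e^{j-1})\;.$$
By Lemma \ref{lemF}, the sum over $j$ is at most $Cs$.

We call a change $\tau_i\in(t_0,\zeta]$ \emph{$s$-small} if $\Lambda_iZ_{\tau_i}<sZ_{\tau_i-}$. Optional stopping at $\tau_i$, followed by {\bf (H2)}, gives
$$
\sum_i\bQ_v(\tau_i\text{ is $s$-small})\le s\,\bE\Big[\sum_{\tau_i\le T}\frac{Z_{\tau_i-}}{\Lambda_i}\Big]\le s\,\bE\int_0^TZ_tdt\le s\eta T\;.
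$$

{\bf Step 3.} \textit{Choice of a path.} Put $n:=\lceil\n_v\rceil$. For a small enough constant $s_0>0$ and a large enough $C$, each of the following properties fails on a set of $\bQ_v$-measure at most $\delta/4$.
\begin{enumerate}[(a)]
\item No integer is $s_0$-low. In particular, $Z\ge s_0\bar F$ on $[t_0,\zeta]$.
\item The number of $(s_0n)$-low integers plus the number of $(s_0n)$-small changes is at most $\eps n$.
\item $|\log(L^0_t/L^0_{t_0})|\le C$ for all $t\in[t_0,\zeta]$.
\end{enumerate}
For (a) and (b), this is Step 2 and Markov's inequality. For (c), we write
$$\log(L^0_t/L^0_{t_0})=-\int_{t_0}^t\theta_u(dB_u+\theta_udu)+\frac12\int_{t_0}^t\theta_u^2du\;.$$
By Girsanov's theorem, the first term, stopped at $\zeta$, is a martingale with bracket at most $K$ under the normalization of $\bQ_v$. The second is at most $K/2$, and Doob's inequality applies.

By \eqref{reach}, with positive probability (a), (b) and (c) hold and $\bar F_\zeta=e^v$. We fix such a path.

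{\bf Step 4.} \textit{The path has many changes.} Call $\lfloor\log\bar F_t\rfloor$ the \emph{level} at time $t$. Let $j_1<\dots<j_m$ be the distinct levels of the changes in $(t_0,\zeta]$, and let $j_0\le\log C_0$ and $j_{m+1}=\lfloor v\rfloor$ be the levels at $t_0$ and $\zeta$. We claim that
\begin{equation}\label{levels}
j_{i+1}-j_i\le kG(j_i+1)+C\;,\qquad0\le i\le m\;.
\end{equation}
Let $\rho=t_0$ if $i=0$, and otherwise let $\rho$ be the last change of level $j_i$ in $(t_0,\zeta]$. If $\rho=\zeta$, then $j_{i+1}=j_i$. If not, let $\rho'$ be the first change in $(\rho,\zeta]$, or $\zeta$ if there is none. The level at $\rho'$ is $j_{i+1}$. Using (a), then \eqref{between} with (c), and finally \eqref{cap}, we get
$$e^{j_{i+1}}\le\bar F_{\rho'}\le CZ_{\rho'-}\le CZ_\rho\le Ce^{j_i+kG(j_i+1)}\;.$$
This proves \eqref{levels}. As $G$ is non-decreasing, it follows that
$$m+1\ge\sum_{i=0}^m\int_{j_i+1}^{j_{i+1}+1}\frac{du}{kG(u)+C}\ge\int_{j_0+1}^v\frac{du}{kG(u)+C}\;.$$
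Since $G\to\infty$ and $\n_v\to\infty$, the last integral is equivalent to $(K/k)\n_v$. Thus $m\ge(1+2\eps)n$ for large $v$.

{\bf Step 5.} \textit{Conclusion.} For each $i$ with $n\le i\le m$, choose a change of level $j_i$ in $(t_0,\zeta]$. Its rank is at least $i\ge n$. There are at least $2\eps n$ such indices. By (b), one of the chosen changes, say $\tau$, is not $(s_0n)$-small, and its level is not $(s_0n)$-low. Since $\bar F$ is continuous and the $\Lambda_i$ are non-increasing,
$$Z_\tau\ge\frac{s_0n}{\Lambda_n}Z_{\tau-}\ge\frac{s_0^2n^2}{\Lambda_n}\bar F_\tau\;.$$
Comparing with \eqref{cap}, we obtain $g(\n_v)\le kG(v)+C$ for all large $v$. Hence $\kappa\le k<K$.
\end{proof}

\section{Models without an optimal martingale measure}\label{example}

In this section all the $\Lambda_n$ are positive. We first reduce the construction to a deterministic problem.

\begin{Definition}
A \emph{ladder} for $U$ consists of $k\in(0,K)$ and positive sequences $(y_n)$, $(f_n)$, $(s_n)$, defined for large $n$, such that $f_n\uparrow\infty$ and
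\begin{equation}\label{ladder}
\sum_n\frac{f_n}{y_n}<\infty\;,\qquad\sum_n\frac{y_n}{\Lambda_ny_{n+1}}<\infty\;,\qquad\sum_ne^{s_n^2/(2k)}\frac{I(f_n)}{I(y_{n+1}e^{-s_n})}<\infty\;.
\end{equation}
\end{Definition}

\subsection{From a ladder to a market}

\begin{Proposition}\label{propmarket}
Let $U$ satisfy {\bf (H5)} and admit a ladder, and let $x>0$ and $\sigma>0$. There is a model with $\nu=0$, constant volatility $\sigma$ and $r\in\{0,\sigma\Theta\}$ in which no optimal martingale measure exists.
\end{Proposition}

As in the counterexamples of \cite{KS,KW}, the market is built around the intended optimizers. Ours proceeds in rounds. In each round, a change of regime raises the marginal value of wealth from about $y_n$ to $y_{n+1}$. The investor then bets on a rare Brownian event which would make the risk premium permanently large. If the bet is lost, a new round starts with less wealth.

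\begin{proof}
Put $\bar r:=\sigma\Theta$, so that $\theta=-r/\sigma\in\{0,-\Theta\}$. On a space carrying $B$ and an independent sequence $(e_n)$ of independent standard exponential variables, we construct $r$, $\lambda$, $N$, a wealth process $X$ and a positive process $Y$. The consumption will be $I(Y_-)$, and $Z:=Y/R$ will be of the form \eqref{dZ}.

{\bf Step 1.} \textit{Final regimes.} For $\rho\in\{0,\bar r\}$ and $t\le u$, put
$$
\xi^\rho_{t,u}:=\exp\Big(\frac\rho\sigma(B_u-B_t)-\Big(\rho+\frac{\rho^2}{2\sigma^2}\Big)(u-t)\Big)\;,\qquad W^\rho(t,y):=\bE\int_{[t,T]}\xi^\rho_{t,u}I(y\xi^\rho_{t,u})\,\mu(du)\;.
$$
In particular, $W^0(t,y)=(1+T-t)I(y)$. If $X_t=W^\rho(t,Y_t)$, we can \emph{settle at rate $\rho$}: we put $r=\rho$, $\lambda=0$ and $Y_u=Y_t\xi^\rho_{t,u}$ on $(t,T]$. By Black--Scholes replication, the wealth $X_u=W^\rho(u,Y_u)$ then finances the consumption $I(Y)$ and ends at $I(Y_T)$.

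Choose $t_*\in(0,T)$ with $\Theta^2(T-t_*)>k$. For $t\le t_*$, the Gaussian variable $\log\xi^{\bar r}_{t,T}$ has bounded mean and variance in $[\Theta^2(T-t_*),K]$. Hence
$$\bE\big[\xi^{\bar r}_{t,T}\ind_{\{2\xi^{\bar r}_{t,T}\le e^{-s}\}}\big]\ge C^{-1}e^{-s^2/(2k)}\;,\qquad s\ge0\;.$$
It follows that $W^{\bar r}(t,y)\ge C^{-1}e^{-s_n^2/(2k)}I(y_{n+1}e^{-s_n})$ for $y\le2y_{n+1}$. By \eqref{ladder}, there is a summable sequence $(q_n)$ such that
\begin{equation}\label{qn}
e^{\bar rT}(1+T)I(f_n)\le q_nW^{\bar r}(t,y)\;,\qquad t\le t_*\;,\quad y\le2y_{n+1}\;.
\end{equation}

{\bf Step 2.} \textit{Schedule and initial period.} Put $h_n:=4y_n/(\Lambda_ny_{n+1})$. Choose $n_0$ such that $\sum_{n\ge n_0}h_n\le t_*/4$ and, for $n\ge n_0$,
$$f_n<y_n/2\;,\qquad4y_n\le y_{n+1}\;,\qquad q_n<1\;.$$
Let $t_{n_0}:=t_*/2$, $u_n:=t_n+h_n$ and $t_{n+1}:=t_n+2h_n$. For $y\in J_n:=[y_n/2,2y_n]$, let $l^{n,y}$ be the affine function on $[t_n,u_n]$ which decreases from $y$ to $f_n$, and put
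$$x_n(y):=\int_{t_n}^{u_n}I(l^{n,y}_t)dt+W^0(u_n,f_n)\;\le\;W^0(t_n,f_n)\;.$$
We shall define decreasing events $A_n\in\G_{t_n}$ such that
\begin{equation}\label{inv}
Y_{t_n}\in J_n\quad\text{and}\quad X_{t_n}=x_n(Y_{t_n})\qquad\text{on }A_n\;,
\end{equation}
while outside $A_n$ we have settled by time $t_n$.

On $[0,t_{n_0}]$, let $r=\bar r$, $\lambda=0$ and $Y_t=\eta\,\xi^{\bar r}_{0,t}$, where $\eta>0$ is to be chosen. Put $A_{n_0}:=\{Y_{t_{n_0}}\in J_{n_0}\}$, an event of positive probability. The investor replicates the consumption $I(Y)$ and a claim due at $t_{n_0}$. The claim equals $x_{n_0}(Y_{t_{n_0}})$ on $A_{n_0}$. Outside $A_{n_0}$ it equals $W^0(t_{n_0},Y_{t_{n_0}})$, and we settle at rate $0$. The initial cost is continuous in $\eta$, by dominated convergence. It tends to $\infty$ as $\eta\downarrow0$ and to $0$ as $\eta\uparrow\infty$. We choose $\eta$ so that it equals $x$.

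{\bf Step 3.} \textit{Round $n$, played on $A_n$.}

\emph{The wait.} On $(t_n,u_n]$ the investor holds no stock. Write $l:=l^{n,Y_{t_n}}$. Until a change occurs, we put
$$r=0\;,\qquad Y=l\;,\qquad\lambda=\frac{-l'}{y_{n+1}-l}\;\le\;\frac{2y_n/h_n}{y_{n+1}/2}=\Lambda_n\;.$$
The change occurs when $\int_{t_n}^\cdot\lambda\,dt$ reaches $e_n$, and $Y$ then jumps to $y_{n+1}$. Thus $dY=(y_{n+1}-Y_-)dM$ up to the change. If no change occurs by time $u_n$, then $Y_{u_n}=f_n$ and $X_{u_n}=W^0(u_n,f_n)$, and we settle at rate $0$.

After a change, $\lambda=0$ until $t_{n+1}$ and $dY=Y(-r\,dt-\theta\,dB)$. The rate jumps to $\bar r$. It returns to $0$ when $Y$ reaches an end point of $J_{n+1}$, or at $u_n$ if this comes first. During this period $Y\ge y_{n+1}/2\ge l$, so the consumption is no larger than it would have been without the change. As $0\le r\le\bar r$,
$$W^0(u_n,f_n)\le X_{u_n}\le e^{\bar rT}(1+T)I(f_n)\;.$$

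\emph{The bet.} If the change has occurred, we put $r=0$ on $(u_n,t_{n+1}]$, so that $Y$ keeps a constant value $y\in J_{n+1}$. The wealth net of the coming consumption, $w:=X_{u_n}-h_nI(y)$, satisfies
$$x_{n+1}(y)\le W^0(t_{n+1},f_n)<w\le q_nW^{\bar r}(t_{n+1},y)\;,$$
by the last two bounds on $X_{u_n}$ and \eqref{qn}. Hence there is a $\G_{u_n}$-measurable $q\in(0,q_n]$ such that
$$w=q\,W^{\bar r}(t_{n+1},y)+(1-q)\,x_{n+1}(y)\;.$$
We declare the bet won if $B_{t_{n+1}}-B_{u_n}$ exceeds its quantile of order $1-q$. Since $r=\nu=0$, the capital $w$ replicates the digital claim which pays $W^{\bar r}(t_{n+1},y)$ if the bet is won and $x_{n+1}(y)$ if it is lost. In the first case we settle at rate $\bar r$. The second case defines $A_{n+1}$, and \eqref{inv} holds for $n+1$.

We have $\bP(A_{n+1})\le\Lambda_nh_n\to0$. So a.s.\ we settle after finitely many rounds, all the processes are defined on $[0,T]$, and the strategy is admissible, with $X_T=I(Y_T)$. The processes are adapted to the filtration $\bG$ of $(B,N)$. As $B$ is independent of $(e_n)$, {\bf (H1)} holds and $N$ has intensity $\lambda$. The change of round $n$ has rank $n-n_0+1\le n$, so {\bf (H2)} holds too. Finally, $Z=Y/R$ satisfies \eqref{dZ} in each phase.

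{\bf Step 4.} \textit{Optimality.} For every admissible strategy with consumption $c'$ and wealth $X'$, the process $X'Y+\int_0^\cdot Yc'dt$ is a positive local martingale. Hence $\bE\int Yc'd\mu\le\eta x$.

For our strategy, this local martingale is a conditional expectation by construction during the initial period and after settling. During each round, $X$ and $Y$ are bounded until we settle. Therefore
\begin{align*}
\eta x&=\bE\Big[\ind_{A_n^c}\int YI(Y)d\mu\Big]+\bE\Big[\ind_{A_n}\Big(\int_0^{t_n}YI(Y)dt+X_{t_n}Y_{t_n}\Big)\Big]\\
&\le\bE\int YI(Y)d\mu+(1+T)I(f_n)\,\eta\;.
\end{align*}
Since $I(f_n)\to0$, we get $\bE\int YI(Y)d\mu=\eta x$. The inequality $U(c')\le U(I(Y))+Y(c'-I(Y))$ now shows that $c^*=I(Y)$. Thus $Z$ is the process of Lemma \ref{lemZ}.

{\bf Step 5.} \textit{Loss of mass.} On $A_n$, the process $Z$ is a bounded martingale during the wait. If no change occurs, then $Z_{u_n}\le(2f_n/y_n)Z_{t_n}$. During the bet $Z$ is constant, and the bet is lost with conditional probability at least $1-q_n$. Hence
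$$\bE[Z_{t_{n+1}}\ind_{A_{n+1}}]\ge(1-q_n)\Big(1-\frac{2f_n}{y_n}\Big)\bE[Z_{t_n}\ind_{A_n}]\;.$$
The product of these factors is positive, so $\inf_n\bE[Z_{t_n}\ind_{A_n}]>0$, while $\bP(A_n)\to0$. The family $(Z_{t_n})$ is not uniformly integrable, and $Z$ is not a martingale on $[0,T]$. Lemma \ref{lemZ} ends the proof.
\end{proof}

\subsection{Construction of the ladders}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
Take $y_1=1$, $y_{n+1}=n^2y_n/\Lambda_n$ and $f_n=y_n/n^2$. The first two series in \eqref{ladder} converge, and $f_n$ eventually increases strictly to $\infty$. Put $s_n=\log(y_{n+1}/f_{n-1})$ and $k=K/2$. Choose a continuous non-decreasing function $\varphi$ on $\mathbb R$, equal to $1/(1-p)$ on $(-\infty,(1-p)|\log z_0|]$, such that
$$\int_{\log f_{n-1}}^{\log f_n}\varphi(u)du\ge\frac{s_n^2}K+2\log n\qquad\text{for large }n\;.$$
Define $U'=I^{-1}$ by $\log I(e^v)=-\int_0^v\varphi(u)du$. Then $a(I(e^v))=1/\varphi(v)$, so {\bf (H5)} holds. We have $U'(z)=z^{p-1}$ for $z\ge z_0$, and we fix the additive constant so that $U(z)=z^p/p$ there. The general term of the third series is eventually at most $n^{-2}$, and Proposition \ref{propmarket} applies.
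\end{proof}

For a given utility, the rungs must be adapted to $G$, which may grow very irregularly. We first replace it by a Lipschitz function.

\begin{Lemma}\label{lemH}
Assume that $\kappa<\infty$ and that $g$ is regularly varying. For $\eps>0$ and $v\ge0$, put
$$H(v):=\min_{0\le u\le v}\{G(u)+\eps(v-u)\}\;,\qquad\m(v):=\int_0^v\frac{du}{KH(u)}\;.$$
Then $1\le H\le G$, the function $H$ is non-decreasing and $\eps$-Lipschitz, $H$ and $\m$ tend to infinity, and $\limsup_{v\to\infty}g(\m(v))/H(v)\le\kappa$.
\end{Lemma}

\begin{proof}
As $\kappa<\infty$, we have $a(0+)=0$ and $G\uparrow\infty$. All the claims but the last follow from the definition. Let $u=u(v)$ attain the minimum. Then $G(u)\le H(v)$ and $H'=\eps$ on $(u,v)$. In particular, at almost every point either $H=G$ or $H'=\eps$, so that $1/H\le1/G+H'/(\eps H)$. We integrate this over $[0,u]$, and integrate $1/H=H'/(\eps H)$ over $[u,v]$. For large $v$, this gives
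$$\m(v)\le\int_0^u\frac{dw}{KG(w)}+C\log H(v)\;.$$

Fix $\eps'>0$ and let $v\to\infty$. Consider first the values of $v$ for which the second term is at most $\eps'$ times the first. Along them $u\to\infty$ and $\n_u\to\infty$, and $\m(v)\le(1+2\eps')\n_u$ eventually, by \eqref{nv}. If $b$ is the index of $g$, then
$$g(\m(v))\le\big((1+2\eps')^b+o(1)\big)g(\n_u)\le\big((1+2\eps')^b\kappa+o(1)\big)H(v)\;.$$
For the other values, $\m(v)\le C(1+1/\eps')\log H(v)$. Since $g$ grows at most polynomially, $g(\m(v))=o(H(v))$ along them. It remains to let $\eps'\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
By Proposition \ref{propmarket}, it suffices to construct a ladder.

{\bf Step 1.} \textit{Choice of the constants.} Let $b$ be the index of $g$. Put $\omega=\frac12$ if $b=0$, and $\omega=1$ if $b>0$. Since $g(n)\ge2\log n-\log\Lambda_1$, we have in both cases
$$\liminf_{n\to\infty}\Big(1-\frac{\log n}{g(n)}\Big)\ge\omega\;.$$
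There are $\vartheta>1$ and $k_0$ such that $\vartheta^b\kappa<k_0<K<\vartheta\omega k_0$. Indeed, if $b=0$, take any $k_0\in(\kappa,K)$ and $\vartheta$ large. If $b>0$, take $\vartheta$ close to $1$, and then $k_0$ close to $K$. Next choose $\beta>1$ and $\eps>0$ such that
$$\beta\vartheta^b\kappa<k_0\;,\qquad K(1+k_0\eps)<\vartheta\omega k_0\;,\qquad k_1:=\frac{k_0}{1-2k_0\eps}\in(0,K)\;,$$
and fix $k\in(k_1,K)$. Let $H$ and $\m$ be as in Lemma \ref{lemH}. By that lemma and regular variation,
\begin{equation}\label{room}
\beta\,g(\vartheta\m(v))\le k_0H(v)\qquad\text{for large }v\;.
\end{equation}

{\bf Step 2.} \textit{The recursion.} Take $n_1$ large, and then $v_{n_1}$ large with $n_1\le\vartheta\m(v_{n_1})$. For $n\ge n_1$, define
$$D_n:=k_0H(v_n)\;,\qquad v_{n+1}:=v_n+D_n-\beta\log n\;.$$
We show by induction that $v_n\ge v_{n_1}$ and $n\le\vartheta\m(v_n)$. If this holds for $n$, then $\beta g(n)\le D_n$ by \eqref{room}. Therefore
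\begin{equation}\label{rung}
v_{n+1}-v_n\ge D_n\Big(1-\frac{\log n}{g(n)}\Big)\ge\beta\log\frac n{\Lambda_n}>0\;.
\end{equation}
Moreover $H(v_{n+1})\le(1+k_0\eps)H(v_n)$, so that
$$\m(v_{n+1})-\m(v_n)\ge\frac{k_0}{K(1+k_0\eps)}\Big(1-\frac{\log n}{g(n)}\Big)\ge\frac1\vartheta\;,$$
provided that $n_1$ was chosen large enough. This completes the induction.

{\bf Step 3.} \textit{The three series.} Put $y_n:=e^{v_n}$, $f_n:=n^{-\beta}y_n$ and $s_n:=2D_n$. The first series in \eqref{ladder} converges. By \eqref{rung}, $f_n$ eventually increases to $\infty$ and
$$\frac{y_n}{\Lambda_ny_{n+1}}\le\Lambda_1^{\beta-1}n^{-\beta}\;,$$
so the second series converges. For the third, note that $y_{n+1}e^{-s_n}=f_ne^{-D_n}$ and $\beta\log n\le D_n$. Since $2k_0\eps<1$, we have $v_n-2D_n\to\infty$. By \eqref{GI}, for large $n$,
$$\log\frac{I(f_ne^{-D_n})}{I(f_n)}\ge2D_nH(v_n-2D_n)\ge2D_n(1-2k_0\eps)H(v_n)=\frac{2D_n^2}{k_1}\;.$$
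The general term is thus at most $\exp(-2D_n^2(1/k_1-1/k))$, which is summable because $D_n\ge\log n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In both cases $g$ is regularly varying, so we only have to compute $\kappa$. Put $L:=\log(1/z)$.

(i) We have $g(n)\sim(2+d)\log n$. By {\bf (H5)}, $C^{-1}a(z)^2L\le\n(z)\le CL$ for small $z$. The upper bound gives $\kappa\le(4+2d)\limsup a(z)\log L$. The two bounds show that $\log\n(z)\sim\log L$ along any sequence on which $a(z)\log L$ stays away from zero. Hence equality holds.

(ii) We have $g(n)\sim dn$ and $\n(z)\sim(6/K)\ell^{2/3}L^{1/3}$. Hence $\kappa=12d\ell/K$.
\end{proof}

\section{Conclusion}

We have determined how far the solution of the dual problem by an equivalent martingale measure, obtained in \cite{IJLN} for power utility and one change of regime, extends within the class {\bf (H5)}. It holds for every such utility when the number of changes is bounded. No positive bounds on the successive intensities can replace that assumption. For a given utility and regularly varying $g$, it holds in all models exactly when $\kappa\ge\Theta^2T$. The critical value lies on the side of existence, because mass can only be lost after a positive time, when part of the horizon has already elapsed.

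When $g$ is not regularly varying, we have proved only that the condition is sufficient. We have not treated a risk aversion which oscillates near zero, and we do not know whether a counterexample exists when the rate is a Markov chain independent of the stock.

\end{document}
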